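# An Analysis of Communication on the Turbo Decoding Graph with Erasures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A turbo decoder consists of two constituent decoders that exchange beliefs about individual symbols. With Gaussian densities, this exchange is known to yield the exact posterior mean whenever it converges. With actual turbo codes, it can stall even though the observations determine the message. We show that, on the erasure channel, no better choice of messages removes the stall cheaply.

Let each constituent decoder hold its own observations and its own random interleaver, and allow unlimited computation and any number of rounds of interaction. We prove that improving on the bit error rate at a stable fixed point of turbo decoding requires $\Omega(n\log n)$ bits of communication, where $n$ is the message length. Up to a constant factor, this is the cost of handing all the data to one decoder. Turbo decoding itself uses $O(n)$ bits. The belief propagation threshold is therefore a sharp threshold for communication complexity.

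**Key words:** belief propagation, communication complexity, density evolution, erasure channel, and turbo decoding.

## 1 Introduction

Many inference problems are made of two parts, each tractable in isolation. The turbo principle is to solve the parts separately and let them exchange beliefs about individual variables. It was introduced for decoding [3] and later recognized as belief propagation on a graph with cycles [12]. The exchange discards everything that either part knows about dependence among the variables, and one would like to know what this costs.

Rusmevichientong and Van Roy [18] studied the question for Gaussian densities. They proved that the variances evolve independently of the means and converge to a unique fixed point. They also proved that the limiting mean, when it exists, is the true posterior mean. In that case, richer messages could not give a better estimate. They proposed the development of a theory for non-Gaussian densities.

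The erasure channel is the finite-field counterpart of their model. Observations are again linear, and uniform distributions on affine subspaces take the place of Gaussians. The set of undetermined bits takes the place of the variances, and it evolves monotonically and independently of the bit values. However, the fixed point is no longer unique, and the decoder can stop short of the posterior. For a standard rate-$1/3$ turbo code, the computed erasure thresholds of iterative and optimal decoding are $0.6428$ and $0.6553$ [13]. We ask whether any exchange of messages, short of describing the entire problem, can narrow such a gap.

Existing optimality results for message passing restrict the form of the competing algorithm. Belief propagation is optimal among rules that see a bounded tree neighborhood [17]. In dense Gaussian models, approximate message passing is optimal among first order methods with a fixed number of iterations [4], and among low-degree polynomials [7].

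Lower bounds on memory and communication impose no such restriction, but those we know of do not reach our question. The quadratic bound for learning parities concerns dense equations [16]. The streaming bounds for sparse constraint systems in [6, 9] are at most linear in $n$, which is the cost of one turbo iteration. The classical $\Omega(n\log n)$ bound for graph connectivity is a worst-case bound for deterministic protocols [8].

Our results are the following.

1. At a stable fixed point, turbo decoding has asymptotically the smallest bit error rate among all protocols using $o(n\log n)$ bits, with no limit on rounds or computation (Theorem 1).
2. Below the belief propagation threshold, $O(n)$ bits give any desired bit error rate. Above it, small error rates require $\Omega(n\log n)$ bits (Corollary 1).
3. In the problem that remains at the fixed point, after a small further fraction of the bits is revealed, $o(n\log n)$ bits of communication convey only $o(n)$ bits of information about the message (Theorem 2).

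The proof does not proceed round by round. It starts from a fact used in secret key agreement [1, 5, 11]: public discussion cannot increase the mutual information between two parties. We show that, for short transcripts, this information behaves like a Bethe free energy [21] with a strict local minimum at the fixed point. The main step counts the interleavers compatible with about $\log n$ posterior samples. It is related in spirit to the many-replica arguments of Subag [19] and the counting of graph covers by Vontobel [20]. We also use the pinning lemma [14, 15].

Section 2 defines the model and Section 3 gives an example. Section 4 states the main theorem. Section 5 reduces it to a statement about the fixed point, which Section 6 proves. Supporting lemmas are proved in the appendices.

## 2 Protocols on the Turbo Decoding Graph

Let $x$ be uniform on $\mathbb F_2^n$. For $k=1,2$, let $H_k$ be a known binary matrix with $n$ columns, and let $\pi_k$ be a uniformly random permutation. We take $x,\pi_1,\pi_2$ to be independent. Define the interleaved word $z^k$ by $z^k_{\pi_k(i)}=x_i$. Decoder $k$ holds
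$$D_k=(\pi_k,y_k),\qquad y_k=H_kz^k .$$
Thus $D_1$ and $D_2$ are conditionally independent given $x$. For a turbo code on the erasure channel, the rows of $H_k$ describe the unerased outputs of encoder $k$. We call the indices of $x$ *positions* and those of $z^k$ *coordinates*.

A *protocol* produces a transcript $b=(b_1,\dots,b_L)$. The earlier bits determine who sends the next one, which is an arbitrary function of those bits and the sender's data. At the end, decoder 1 computes an estimate $\hat x$ from $(D_1,b)$. The *bit error rate* is $\frac1n\sum_i\Pr(\hat x_i\ne x_i)$.

Randomization cannot lower the best achievable rate, since the coins can be fixed. The pairs $(D_1,D_2)$ that produce a given transcript form a product set, called a *rectangle*.

Given $D_k$ and some bits of $x$, every other bit is either determined or uniform. In turbo decoding, the decoders therefore take turns announcing the bits they can determine. Each message takes at most $2n$ bits. At the other extreme, $n\log n+O(n)$ bits suffice to transmit $D_2$ and decode optimally.

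Logarithms and entropies are in base 2, and $\mathsf h$ is the binary entropy function. We write $\chi_i=(-1)^{x_i}$ and
$$g(u)=1-\mathsf h\Big(\frac{1+u}2\Big),\qquad\text{so that}\qquad \frac{u^2}{2\ln2}\le g(u)\le\frac{u^2(1+u^2)}{2\ln 2}.$$

## 3 An Example

Let each kernel $\ker H_k$ be a direct sum of $n/7$ copies of the $[7,3]$ simplex code. Neither decoder can determine any bit, so turbo decoding never starts.

Together, however, the observations essentially determine $x$. A uniformly random word of weight $w$ in $\ker H_k$ has every coordinate equal to one with probability $w/n$, and it is determined by $3n/7$ coordinates. There are thus at most $2^{(3n/7)\mathsf h(w/n)}$ such words. The expected number of words of weight $w$ common to the two interleaved kernels is at most
$$2^{(6n/7)\mathsf h(w/n)}\Big/\binom nw\le(n+1)2^{-n\mathsf h(w/n)/7}.$$
Summing over $\log n\le w\le4n/7$ shows that, with high probability, any solution of both systems has fewer than $\log n$ errors.

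The decoders could try sending parities, posterior samples, or coarse descriptions of their interleavers. Theorem 1 shows that every protocol with $o(n\log n)$ bits nevertheless has bit error rate $1/2-o(1)$.

## 4 The Case of Local Codes

Let $h_{k,n}(p)$ be the probability that a uniformly chosen coordinate of $z^k$ is determined by $y_k$ when each other coordinate is revealed independently with probability $p$. This is the extrinsic transfer function of constituent $k$ [2], and it is nondecreasing.

**Assumption 1**

(a) *The functions $h_{k,n}$ converge pointwise to a continuous function $h_k$ on $[0,1]$.*

(b) *For every $s>0$ there is a $Z$ such that, for large $n$, appending at most $sn$ rows to $H_k$ makes its kernel a direct sum of codes of length at most $Z$.*

For convolutional constituents, the limits in (a) are the usual density evolution maps [17, Chapter 6]. Part (b) holds for every linear encoder with bounded memory and every erasure pattern: append rows that reveal the encoder state once every $Z$ steps.

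Starting from zero, the recursion $p_1\leftarrow h_1(p_2)$, $p_2\leftarrow h_2(p_1)$ increases to its smallest fixed point $(p_1^*,p_2^*)$. Put
$$e^*=(1-p_1^*)(1-p_2^*).$$
We call $(p_1,p_2)\in(0,1)^2$ a *barrier* if
$$h_1(p_2)<p_1\quad\text{and}\quad h_2(p_1)<p_2 .$$
The fixed point is *stable* if it is a limit of barriers. This holds, for instance, when $e^*>0$ and $h_1'(p_2^*)h_2'(p_1^*)<1$. In Section 3 we have $h_k(p)\le15p^2$, so the fixed point $(0,0)$ is stable.

**Theorem 1** *Let Assumption 1 hold, and let $\varepsilon>0$.*

(a) *For large $n$, turbo decoding attains bit error rate at most $e^*/2+\varepsilon$ using $O(n)$ bits.*

(b) *For every barrier $(p_1,p_2)$ there is a $c>0$ such that, for large $n$, every protocol using at most $c\,n\log n$ bits has bit error rate at least*
$$\tfrac12(1-p_1)(1-p_2)-\varepsilon .$$

*In particular, if the fixed point is stable, any fixed bit error rate below $e^*/2$ requires $\Omega(n\log n)$ bits.*

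Consider now a systematic turbo code on an erasure channel with parameter $\lambda\in(0,1)$. Assign the systematic bits to decoder 1, and suppose that Assumption 1 holds for each $\lambda$. Let $\lambda_{\rm BP}=\inf\{\lambda:e^*(\lambda)>0\}$. The following statement needs no stability hypothesis.

**Corollary 1** *If $\lambda<\lambda_{\rm BP}$, every positive bit error rate is attainable with $O(n)$ bits. If $\lambda>\lambda_{\rm BP}$, every bit error rate below $\frac12\sup_{\lambda'<\lambda}e^*(\lambda')$, which is positive, requires $\Omega(n\log n)$ bits.*

**Proof:** The first claim is Theorem 1(a). For the second, let $(p_1,p_2)$ be the fixed point at some $\lambda'<\lambda$ with $e^*(\lambda')>0$. Both transfer functions are nonincreasing in $\lambda$. Because of the systematic bit, $1-h_1$ is $\lambda$ times a nondecreasing function of $\lambda$. At parameter $\lambda$ we therefore have $h_1(p_2)<p_1$ and $h_2(p_1)\le p_2$. Increasing $p_2$ slightly gives a barrier. ■

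## 5 Analysis of the Fixed Point

We first describe the problem that remains when turbo decoding stops. The summands of a direct sum of codes will be called *blocks*. Two coordinates of a linear code are *parallel* if they agree in every codeword.

A *residual system* of length $n$, with parameters $Z\ge2$ and $m$, consists of the following.

1. Linear codes $C_1,C_2\subset\mathbb F_2^n$, of dimensions $d_1,d_2$. Each is a direct sum of blocks of length at most $Z$, and no coordinate is identically zero.
2. Labels, from a set of size at most $m^2$, on the positions and on the coordinates of each code. Each label has the same multiplicity in all three places.
3. Weights $\theta_1,\theta_2\in[0,1]$, determined by the label, with $\theta_1+\theta_2\ge1+1/m$. The weights $\theta_k$ sum to at most one on every parallel class of $C_k$.

The model is that of Section 2, except that $\pi_k$ is uniform among label-preserving permutations and $y_k$ is the coset $z^k+C_k$. The *block graph* is the bipartite multigraph whose vertices are the blocks. Position $i$ is an edge joining the blocks that contain $\pi_1(i)$ and $\pi_2(i)$.

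**Theorem 2** *Fix $Z$ and $m$. For any sequence of residual systems with $n\to\infty$, and any protocols using $o(n\log n)$ bits,*
$$I(x;b\mid D_k)=o(n),\qquad k=1,2.$$

To apply this theorem, we need a form of density evolution that tolerates a few adversarially revealed bits. It is proved in Appendix A.

**Lemma 1** *Let Assumption 1 hold, and let $\varepsilon>0$.*

(a) *With high probability, a bounded number of turbo messages leaves at most $(e^*+\varepsilon)n$ bits undetermined.*

(b) *For every barrier $(p_1,p_2)$ there is an $s>0$ with the following property. Append at most $sn$ fixed rows to each $H_k$. With high probability, for every set of at most $sn$ revealed bits, turbo decoding run to completion leaves at least $((1-p_1)(1-p_2)-\varepsilon)n$ bits undetermined.*

**Lemma 2** *For every barrier $(p_1,p_2)$ and $\varepsilon>0$, there are constants $Z,m$ and a random variable $W$ with the following property. Given $W$, each $D_k$ is a function of decoder $k$'s data in a residual system whose message is $x_U$. The set $U$ is determined by $W$, and with high probability $|U|\ge((1-p_1)(1-p_2)-\varepsilon)n$.*

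**Proof:** Take $s$ from Lemma 1(b), append rows as in Assumption 1(b), and fix an integer $m>2/s$.

Suppose the bits in a set $T$ are revealed. Call $T$ *closed* if neither decoder can determine any other bit. In that case, each decoder's remaining uncertainty is a code as in item 1. Form the bipartite multigraph whose vertices are the parallel classes of these two codes and whose edges are the remaining positions. Call its components *clusters*. A cluster is *bad* if it has a cycle or more than $m$ edges. A closed set with no bad cluster is *terminal*.

Grow $T$ from the empty set as follows. If some position outside $T$ is determined, add it. Otherwise add one position, a *seed*, from a bad cluster. The process stops at a terminal set $T^*$. Let $U$ be its complement.

*Size of $U$.* A seed causes its whole cluster to be absorbed, so the seeded clusters are disjoint. At most $n/m$ of them have more than $m$ edges. Each of the others contains a cycle of length at most $m$ in the block graph, and the expected number of such cycles is $O(1)$. With high probability there are thus at most $sn$ seeds, and Lemma 1(b) bounds $|U|$.

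*Minimality.* Let $T\subset T'$ with $T'$ terminal. Any position determined from $T$ lies in $T'$. A bad cluster of $T$ also lies in $T'$. Indeed, if it meets $T'$, it is contained in $T'$ because $T'$ is closed. Otherwise it is part of a bad cluster of $T'$, since parallel coordinates remain parallel, and this is impossible. Hence $T^*$ is the smallest terminal set.

*Labels.* Deleting an edge $i\in U$ splits its cluster in two. Let $a_k(i)$ be the number of edges on the side of its class in code $k$, and label $i$ by $(a_1(i),a_2(i))$. Then
$$a_1(i)=\sum_j\big(1+a_2(j)\big),\tag{1}$$
where $j$ ranges over the other members of the class of $i$ in code 1. The symmetric equation holds for $a_2$. Set
$$\theta_1=\frac{1+a_2}{1+a_1+a_2},\qquad\theta_2=\frac{1+a_1}{1+a_1+a_2}.$$
The denominator is the size of the cluster, so (1) gives item 3.

*Uniformity.* Let $W$ record $T^*$, $x_{T^*}$, the restrictions of $\pi_1,\pi_2$ to $T^*$, and the labels of the remaining positions and coordinates. Replace $\pi_1,\pi_2$ on $U$ by any label-preserving maps.

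Equation (1) and its counterpart still hold, since each involves one code only. They force the label on the forward side of an edge to decrease along any nonbacktracking walk. The new clusters are therefore trees, and by induction their labels are the prescribed ones. So $T^*$ is still terminal.

The steps that built $T^*$ involved only positions and clusters inside $T^*$, so they remain valid. By minimality, $W$ is unchanged. Given $W$, the two restrictions to $U$ are thus independent and uniform among label-preserving maps. Finally, $x_U$ is uniform and independent of them, because $T^*$ depends only on the interleavers. ■

We will repeatedly use the following bound. If $z$ is any random vector on a coset of $C_k$, then
$$\sum_j\big(1-H(z_j)\big)\le Z\big(d_k-H(z)\big).\tag{2}$$
To see this, split the coordinates into $Z$ sets, each with at most one coordinate per block. Each set extends to an information set, so it contributes at most $d_k-H(z)$.

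**Proof of Theorem 1**

Part (a) follows from Lemma 1(a). If (b) failed, it would fail along a sequence of protocols using $o(n\log n)$ bits. Apply Lemma 2 with a smaller $\varepsilon$.

Theorem 2 holds for every sequence of residual systems, so it holds uniformly over the values of $W$ for which $|U|$ satisfies the stated bound. By (2) and the lower bound on $g$, the posterior means of $\chi_i$, $i\in U$, have expected total absolute value $o(n)$. Any estimate then makes at least $|U|/2-o(n)$ errors in expectation, a contradiction. ■

## 6 Information Analysis

This section proves Theorem 2. Passing to a subsequence, we assume that the frequency of each label converges.

We will stop a protocol at a time that depends on $x$, so we need a slightly wider class of transcripts. An *assisted transcript* is a pair $(V,B)$ such that:

- $V$ is any function of $(x,D_1,D_2)$ with $H(V)=o(n)$;
- $B$ is the transcript of a protocol that is selected by the value of $V$ and has length $o(n\log n)$, uniformly in that value.

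For a random variable $M$, define
$$\imath_k(M)=d_k+\log\Pr(x\mid M,D_k).$$
Then $\mathbb E\,\imath_k(M)=I(x;M\mid D_k)$ and $\mathbb E\,2^{-\imath_k(M)}\le1$. For any further variable $V$,
$$\imath_k(M,V)\le\imath_k(M)+\log\frac1{\Pr(V\mid M,D_k)}.\tag{3}$$

The central result says that if one decoder has learned little, the other has learned almost nothing.

**Proposition 1** *There is an $\varepsilon_0>0$ such that every assisted transcript $M$ with*
$$\mathbb E\big(\imath_1(M)-\varepsilon_0n\big)_+=o(n)$$
*satisfies $I(x;M\mid D_2)=o(n)$. The same holds with the decoders exchanged.*

**Proof of Theorem 2**

Fix $\varepsilon\in(0,\varepsilon_0]$ and write $\imath_k^t=\imath_k(b_1,\dots,b_t)$. Let $\mathcal A$ be the event that $\max_k\imath_k^t\ge\varepsilon n$ for some $t$. Let $\tau$ be the first such time, or $L$ if there is none.

The reciprocal conditional probability of a bit has mean at most two. Using (3) and the bound $\mathbb E\max_t\log Y_t\le\log\sum_t\mathbb EY_t$, we obtain
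$$\mathbb E(\imath_k^\tau-\varepsilon n)_+=O(\log n),\qquad\mathbb E(-\imath_k^\tau)_+=O(\log n).$$

Now $M=(\tau,b_1,\dots,b_\tau)$ is an assisted transcript. On the event $\tau=t$,
$$\imath_k(M)-\imath_k^t=\log\frac{\Pr(\tau=t\mid x,D_k,b_{\le t})}{\Pr(\tau=t\mid D_k,b_{\le t})}.$$
Evaluated at $t=\tau$, the reciprocal of each probability has mean at most $L+1$. Hence $\mathbb E|\imath_k(M)-\imath_k^\tau|=O(\log n)$.

Proposition 1 therefore applies in both directions, and
$$\varepsilon n\Pr(\mathcal A)\le I(x;M\mid D_1)+I(x;M\mid D_2)+O(\log n)=o(n).$$
Since $\imath_k^L\le n$, it follows that $I(x;b\mid D_k)\le\varepsilon n+o(n)$. This holds for every small $\varepsilon$. ■

### 6.1 Two Inequalities for Transcripts

For an assisted transcript $N$, write $I_0=I(x;N)$ and $I_k=I(x;N\mid D_k)$. Part (a) of the next lemma is the inequality from secret key agreement mentioned in the introduction. Part (b) shows that the slack in this inequality controls the effect of resampling one decoder's data.

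**Lemma 3** *Let $N$ be an assisted transcript.*

(a) *We have $I_1+I_2\le I_0+o(n)$.*

(b) *Let $S$ be a set of positions determined by $N$. Draw $D_1'$ from the conditional law of $D_1$ given $(N,x_S)$, conditionally independently of everything else. Then*
$$I(D_1';D_2)\le I_0-I_1-I_2+\mathbb E|S|+o(n).$$

**Proof:** Write $N=(V,B)$ and $\delta=H(N)-H(N\mid D_1)-H(N\mid D_2)$. Given $V$ and the past, each bit of $B$ is a function of one decoder's data. The chain rule gives
$$H(B\mid V,D_1)+H(B\mid V,D_2)\le H(B\mid V),$$
so $\delta\ge-H(V)$.

Since $D_1$ and $D_2$ are independent given $x$, we also have $I(N;D_1\mid x)+I(N;D_2\mid x)\le H(N\mid x)$. This rearranges to $\delta\le I_0-I_1-I_2$, and (a) follows.

By the rectangle property, the protocol selected by $V$ also produces $B$ on the inputs $(D_1',D_2)$. Hence
$$\begin{aligned}
H(D_1',D_2)&\ge H(D_1',D_2,N)-H(V)\\
&\ge H(N,D_2)+H(D_1\mid N,x_S)-H(V)\\
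&\ge H(N,D_2)+H(N,D_1)-H(N)-\mathbb E|S|-H(V).
\end{aligned}$$
Thus $I(D_1';D_2)\le\delta+\mathbb E|S|+H(V)$, which proves (b). ■

The next lemma is where the budget of $o(n\log n)$ bits is needed.

**Lemma 4** *Let $N$ be an assisted transcript and let $u_i=\mathbb E[\chi_i\mid N,D_1]$. Suppose that*
$$\mathbb E\sum_{i,j}\big|\mathrm{Cov}(\chi_i,\chi_j\mid N,D_1)\big|=O(n^{7/4}).\tag{4}$$
*Let $S$ be determined by $N$ and contain every $i$ with $|u_i|>1/2$. Let $\Lambda$ be a function of $(N,D_1)$ consisting of $y_1$, the restriction of $\pi_1$ to $S$, and $o(n\log n)$ further bits. Let $z^{\rm out}$ be the part of $z^1$ outside $\pi_1(S)$. Then*
$$H(x\mid N,D_1)\le H(x\mid N,\Lambda)+H(z^{\rm out}\mid N,\Lambda)-\mathbb E\sum_{i\notin S}\big(1-g(u_i)\big)+o(n).$$

**Proof:** Let $q=\lfloor\frac14\log n\rfloor$. Draw $q$ independent samples from the law of $x$ given $(N,D_1)$. Denote them collectively by $\mathbf x$, and their interleaved parts outside $\pi_1(S)$ by $\mathbf z$. Let $\mathbf x_i\in\mathbb F_2^q$ be the word at position $i$, and let $\nu_i$ be the number of positions that carry this word.

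Given $(N,\Lambda,\mathbf x,\mathbf z)$, there are at most $\nu_i$ possible values of $\pi_1(i)$ for each $i\notin S$. Consequently,
$$\begin{aligned}
qH(x\mid N,D_1)&=H(\mathbf x,\pi_1\mid N,\Lambda)-H(\pi_1\mid N,\Lambda)\\
&\le qH(x\mid N,\Lambda)+qH(z^{\rm out}\mid N,\Lambda)+\mathbb E\sum_{i\notin S}\log\nu_i-H(\pi_1\mid N,\Lambda).
\end{aligned}\tag{5}$$

The number of labels is bounded, so $H(\pi_1)=n\log n-O(n)$. Subtracting $H(N,\Lambda)$ gives
$$H(\pi_1\mid N,\Lambda)\ge(n-\mathbb E|S|)\log n-o(n\log n).\tag{6}$$

Now condition on $(N,D_1)$, fix $i\notin S$, and let $\mu_i$ be the law of $\mathbf x_i$. Since $\log Y\le Y$,
$$\mathbb E\log\frac{\nu_i}{n\,\mu_i(\mathbf x_i)}\le\frac1n\sum_j\omega_{ij}^{\,q},$$
where
$$\omega_{ij}=\sum_{a\in\mathbb F_2}\Pr(x_j=a\mid x_i=a)=1+\frac{\mathrm{Cov}(\chi_i,\chi_j)}{1-u_i^2}.$$
We have $0\le\omega_{ij}\le2$, so $\omega_{ij}^q\le1+2^q|\omega_{ij}-1|$. Also $2^q\le n^{1/4}$, and $\mu_i$ has entropy $q(1-g(u_i))$. Averaging and using (4),
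$$\mathbb E\sum_{i\notin S}\log\nu_i\le(n-\mathbb E|S|)\log n-q\,\mathbb E\sum_{i\notin S}\big(1-g(u_i)\big)+O(n).$$
Substitute this bound and (6) into (5), and divide by $q$. ■

### 6.2 Weak and Strong Beliefs

We treat separately the positions on which decoder 1 has weak beliefs and those on which it has strong ones. The three lemmas below are proved in Appendix B. The first concerns weak beliefs.

**Lemma 5** *Let $z$ be a random vector on a coset of a direct sum of blocks of $C_k$, of total dimension $d$. If $|v_j|\le\beta$ for each of its coordinates $j$, then*
$$d-H(z)\ge\frac1{\ln2}\sum_j\theta_k(j)\Big(v_j\,\mathbb E(-1)^{z_j}-\tfrac12e^{Z\beta}v_j^2\Big).$$

Strong beliefs will be confined to a small set $S$ of positions. Let $r_k(S)$ be the dimension of the projection of $C_k$ onto $\pi_k(S)$. We regard both projections as subspaces of $\mathbb F_2^S$. Define
$$F(S)=r_1(S)+r_2(S)-|S|,\qquad\kappa=\frac1{mZ}.$$
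Let $\psi(S)$ be the least number of edges that must be removed from $S$ to leave a forest in the block graph.

**Lemma 6** *Fix the interleavers and $S$. If a random vector $\xi\in\mathbb F_2^S$ lies in a fixed coset of each of the two projections, then*
$$F(S)-H(\xi)\ge\kappa\sum_{i\in S}\big(1-H(\xi_i)\big)-3\psi(S).$$

Small sets are nearly forests, even when the interleavers are somewhat dependent.

**Lemma 7** *For every $\eta>0$ there is a $\gamma>0$ with the following property. For any joint law of $(\pi_1,\pi_2,S)$ under which each $\pi_k$ is uniform among label-preserving permutations,*
$$\mathbb E\big[\psi(S)\,\mathbf 1\{|S|\le\gamma n\}\big]\le\eta\big(\mathbb E|S|+I(\pi_1;\pi_2)\big)+o(n).$$

### 6.3 Proof of Proposition 1

*Constants.* Choose $\alpha_0\in(0,1/4]$ so that
$$(1+1/m)(2-e^{Z\beta})\ge(1+\kappa)(1+\beta^2)\qquad\text{for }0\le\beta\le\alpha_0.\tag{7}$$
Let $\ell=\lceil8/\kappa\rceil$. Writing $K_j=Z/g(\alpha_j/2)$, choose $\alpha_0>\alpha_1>\dots>\alpha_\ell>0$ with $3\alpha_{j+1}ZK_j\le\kappa/4$. Choose $\eta>0$ with $3\eta(3K_\ell+1)\le\kappa/4$, take $\gamma$ from Lemma 7, and set $\varepsilon_0=\gamma/(2ZK_\ell)$.

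*Pinning.* Reveal the bits of $x$ at independent uniform positions, one at a time, and condition also on $(M,D_1)$. At each step, the average conditional entropy of a bit drops by the average conditional mutual information of two bits. The total drop is at most one. Hence there is a fixed set $R$, with $|R|\le\sqrt n$, such that
$$\sum_{i,j}I(x_i;x_j\mid M,x_R,D_1)=O(n^{3/2}).\tag{8}$$
This is the pinning argument of [14, 15].

*Announcing beliefs.* Put
$$u_i=\mathbb E[\chi_i\mid M,x_R,D_1],\qquad G=\mathbb E\sum_ig(u_i).$$
Let $\hat u_i\in[-1,1]$ be $u_i$ rounded to precision $1/\log n$. For some $j<\ell$, the positions with $\alpha_{j+1}<|\hat u_i|\le\alpha_j$ contribute at most $G/\ell$ to $G$. Write $\alpha=\alpha_j$, $\beta=\alpha_{j+1}$ and $K=K_j$.

Let $S$ consist of the positions in those blocks of $C_1$ that contain a position with $|\hat u_i|>\alpha$. Let decoder 1 announce $\hat u$ and $S$, at a cost of $O(n\log\log n)$ bits. Then
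$$N=(M,x_R,\hat u,S)$$
is an assisted transcript. The announcement does not change the posterior of decoder 1, so (8) and Pinsker's inequality give (4).

Let $\Delta=\mathbb E[\imath_1(N)\mid N,D_1]$. By (3) and the hypothesis, $\mathbb E(\Delta-\varepsilon_0n)_+=o(n)$. For large $n$, the definition of $S$ and (2) give $|S|\le K\sum_ig(u_i)\le KZ\Delta$. Therefore
$$\mathbb E|S|\le KG,\qquad\Pr(|S|>\gamma n)\to0.\tag{9}$$

Split $G=G_S+G_{\rm mid}+G_{\rm low}$. The first term comes from positions in $S$. The other two come from positions outside $S$ with $|\hat u_i|>\beta$ and $|\hat u_i|\le\beta$, respectively. By the choice of $j$, we have $G_{\rm mid}\le\kappa G/8$.

*Decoder 1.* Let $\Lambda$ consist of $y_1$, the restriction of $\pi_1$ to $S$, and the vector $\hat u$ interleaved by $\pi_1$. The blocks outside $\pi_1(S)$ have total dimension $d_1-r_1(S)$. Define
$$J_1=\mathbb E[d_1-r_1(S)]-H(z^{\rm out}\mid N,\Lambda)\ge0.$$
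We have $H(x\mid N,D_1)=d_1-I_1$ and $H(x\mid N,\Lambda)\le n-I_0-I(x_S;\Lambda\mid N)$. Lemma 4 thus gives
$$I_1-I_0\ge I(x_S;\Lambda\mid N)+\mathbb E\big[r_1(S)-|S|\big]+J_1-G_{\rm mid}-G_{\rm low}-o(n).\tag{10}$$
In particular, by Lemma 3(a) and (9),
$$I_2\le I_0-I_1+o(n)\le(K+1)G+o(n).\tag{11}$$
It therefore suffices to prove that $G=o(n)$.

*Decoder 2.* Consider the blocks of $C_2$ that do not meet $\pi_2(S)$. Let $J_2$ be their expected total dimension, minus the entropy of $z^2$ on them given $(N,D_2)$. Once $x_S$ is also given, the entropy on the other blocks is at most their dimension minus $r_2(S)$. Hence
$$I_2\ge\mathbb E\,r_2(S)-H(x_S\mid N,D_2)+J_2.\tag{12}$$

*Weak beliefs.* Let $v_i=\hat u_i$ if $i\notin S$ and $|\hat u_i|\le\beta$, and let $v_i=0$ otherwise. Then $\mathbb E[v_i\chi_i]=\mathbb Ev_i^2+o(1)$, uniformly in $i$.

Apply Lemma 5 to $J_1$ conditionally on $(N,\Lambda)$, and to $J_2$ conditionally on $(N,D_2)$. In each case, the conditioning determines the blocks, their cosets and the interleaved vector $v$. The sum for $J_1$ includes every nonzero $v_i$. The sum for $J_2$ omits at most $Z|S|$ terms, each of magnitude at most $3\beta$. Using $\theta_1+\theta_2\ge1+1/m$, and then (7) and (9),
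$$\begin{aligned}
J_1+J_2&\ge\Big(1+\frac1m\Big)\frac{2-e^{Z\beta}}{2\ln2}\,\mathbb E\sum_iv_i^2-3\beta Z\,\mathbb E|S|-o(n)\\
&\ge(1+\kappa)G_{\rm low}-\frac\kappa4G-o(n).
\end{aligned}\tag{13}$$

*Strong beliefs.* We now pool the two decoders' knowledge of $x_S$, using a resampled copy of decoder 1. Draw $D_1'=(\pi_1',y_1')$ as in Lemma 3(b), and form $\Lambda'$ from $(N,D_1')$. The triple $(N,x_S,\Lambda')$ has the same law as $(N,x_S,\Lambda)$, and $\Lambda'$ is independent of $D_2$ given $(N,x_S)$. Therefore
$$I(x_S;\Lambda\mid N)\ge I(x_S;\Lambda'\mid N,D_2)=H(x_S\mid N,D_2)-H(x_S\mid N,D_2,\Lambda').\tag{14}$$

From now on, compute $F$ and $\psi$ for the pair $(\pi_1',\pi_2)$. This does not change $\mathbb E\,r_1(S)$. By Lemma 3(b), (9) and (11),
$$I(\pi_1';\pi_2)\le(2K+1)G+o(n).$$
Lemma 7 and (9) then give $3\,\mathbb E\psi(S)\le\kappa G/4+o(n)$.

Given $(N,D_2,\Lambda')$, the vector $x_S$ lies in a known coset of each projection, so Lemma 6 applies. Conditioning reduces entropy, and $\mathbb E[\chi_i\mid N]=u_i+o(1)$ uniformly, because $N$ contains $\hat u$. It follows that
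$$\mathbb EF(S)-H(x_S\mid N,D_2,\Lambda')\ge\kappa G_S-\frac\kappa4G-o(n).\tag{15}$$

*Conclusion.* Add (10) and (12), and apply (13), (14) and (15):
$$\begin{aligned}
I_1+I_2-I_0&\ge\kappa G_S+\kappa G_{\rm low}-G_{\rm mid}-\frac\kappa2G-o(n)\\
&\ge\frac\kappa2G-2G_{\rm mid}-o(n)\\
&\ge\frac\kappa4G-o(n).
\end{aligned}$$
By Lemma 3(a), the left side is at most $o(n)$. Thus $G=o(n)$, and (11) gives $I(x;M\mid D_2)\le I_2=o(n)$. ■

## 7 Closing Remarks

For Gaussian densities, a convergent turbo decoder finds the best possible estimate. For erasures, we have shown that at a stable fixed point it finds the best estimate obtainable without communication on the scale of an entire interleaver.

The result also limits memory. An algorithm that reads $D_1$ and then $D_2$ in each of $P$ passes, using $B$ bits of memory, yields a protocol with at most $2PB$ bits. It cannot improve on a stable fixed point unless $PB=\Omega(n\log n)$.

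The scope of the theorem deserves emphasis. It is not a bound on running time, since Gaussian elimination decodes the pooled data. It also requires both interleavers to be private, since a decoder that knew both would need only the other's observations.

Finally, we have treated only erasures. Lemmas 3 and 4 make no use of linearity, but the construction of the residual system and Lemmas 5 and 6 do. Whether the belief propagation threshold has the same meaning on the Gaussian noise channel remains open.

## A Proof of Lemma 1

The argument is a variant of the standard analysis of erasure decoding [10, 17], with error probabilities small enough for a union bound over the revealed bits.

*One constituent.* Reveal the coordinates of $z^k$ in uniformly random order. Let $w_t^k$ be the number that remain undetermined after $t$ steps. We claim that for every $\zeta>0$ there are $s_0,c>0$ with the following property. If at most $s_0n$ rows are appended to $H_k$, then for large $n$, with probability at least $1-2^{-cn}$,
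$$\big|w_t^k-(n-t)(1-h_k(t/n))\big|\le\zeta n\quad\text{for all }t.\tag{16}$$

Define the rank of a set of coordinates as the dimension of the projection of $\ker H_k$ onto it. For a random set of density $p$, the expected rank has derivative $n(1-h_{k,n}(p))$, as in the area theorem [2]. The rank is exponentially concentrated by the bounded differences inequality. Conditioning a set of density $t/n$ to have size $t$ costs a factor of at most $n+1$. Appending the rows changes every rank by at most $s_0n$.

The rank of the first $t$ coordinates, minus $\sum_{j<t}w_j^k/(n-j)$, is a martingale with bounded increments. So, outside an event of exponentially small probability,
$$\Big|\sum_{j<t}\frac{w_j^k}{n-j}-n\int_0^{t/n}(1-h_k(p))\,dp\Big|\le3s_0n\quad\text{for all }t.$$

Take differences over windows of length $\sqrt{s_0}\,n$ on either side of $t$. Since $w_t^k$ is nonincreasing and $h_k$ is uniformly continuous, this gives (16) when $s_0$ is small. For $t<\sqrt{s_0}\,n$, the upper bound comes instead from $w_t^k\le n(1-h_{k,n}(0))$. For $t\ge(1-\zeta)n$, (16) is trivial.

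*Exposing the matching.* Fix a set of revealed coordinates of $z^1$, and treat them as further rows of $H_1$. Give each constituent an independent uniformly random ordering of its coordinates.

Whenever an unmatched coordinate is determined on one side, scan forward in the ordering of the other side, and match it to the first unmatched coordinate found. This partner is uniform among the unmatched coordinates. The procedure therefore simulates turbo decoding under the uniform matching $\pi_2\pi_1^{-1}$.

Let $t_k$ be the number of coordinates scanned on side $k$, and let $v$ be the number unmatched on either side. The known coordinates on side $k$ are exactly those determined by the scanned prefix. Thus $w_{t_k}^k\le v$, with strict inequality exactly when side $k$ has something to announce.

A scanning step on side $k$ decreases $v$ with probability $v/(n-t_k)$. It follows that
$$X=\frac{nv}{(n-t_1)(n-t_2)}$$
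is a martingale starting at one. Its increments are $O(1/n)$ while $t_1/n$ and $t_2/n$ stay bounded away from one. By Azuma's inequality, $|X-1|\le\zeta$ throughout that period, except with exponentially small probability.

*Part (a).* When side 1 finishes a message, $v=w_{t_1}^1$. By (16) and the bound on $X$, this gives $t_2/n=h_1(t_1/n)+o(1)$ in probability. The symmetric statement holds for side 2. So any fixed number of messages follows the recursion of Section 4, with
$$v/n=(1-t_1/n)(1-t_2/n)+o(1).$$
This applies until some $t_k$ exceeds $(1-\varepsilon)n$, at which point $v\le\varepsilon n$ already.

*Part (b).* Suppose that $t_1\le p_2n$ and $t_2\le p_1n$. A step on side 2 occurs only if $w_{t_1}^1<v$, which implies
$$t_2/n\le h_1(p_2)+O(\zeta).$$
For small $\zeta$, the right side is strictly below $p_1$. The symmetric statement holds for side 1. Neither bound on $t_1,t_2$ is therefore ever crossed, and $v\ge(1-\zeta)(1-p_1)(1-p_2)n$ at termination.

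The failure probability is at most $2^{-c'n}$, where $c'>0$ does not depend on the appended rows as long as there are at most $s_0n$ of them. Choose $s\le\min(s_0,1)/2$ with $\mathsf h(s)<c'$, and take a union bound over the revealed sets. ■

## B Proofs of Lemmas 5, 6 and 7

**Proof of Lemma 5**

For one block, let $Y=\sum_j\theta_k(j)v_j(-1)^{z_j}$. Under the uniform law on the coset, each coordinate is unbiased and nonparallel coordinates are pairwise independent. So $Y$ has mean zero and $|Y|\le Z\beta$. The Cauchy–Schwarz inequality on each parallel class gives
$$\mathbb E_{\rm unif}Y^2\le\sum_{\text{classes}}\Big(\sum_j\theta_k(j)|v_j|\Big)^2\le\sum_j\theta_k(j)v_j^2 .$$
Since $e^Y\le1+Y+\frac12e^{|Y|}Y^2$, we obtain
$$\ln\mathbb E_{\rm unif}\,e^Y\le\tfrac12e^{Z\beta}\sum_j\theta_k(j)v_j^2 .$$
The blocks are independent under the uniform law, and $d-H(z)$ is the relative entropy of $z$ with respect to that law. The Gibbs variational inequality, applied to the sum of the variables $Y$, gives the result. ■

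**Proof of Lemma 6**

Suppose first that $S$ is a forest. Let $T\subset S$ meet $n_1$ blocks in rank one and $n_2$ blocks in rank at least two. Since $T$ is a forest, $n_1+n_2\ge|T|$. It meets at most $n_1+Zn_2$ parallel classes, so the weights give $n_1+Zn_2\ge(1+1/m)|T|$. Combining these with coefficients $1-1/Z$ and $1/Z$,
$$F(T)\ge n_1+2n_2-|T|\ge\kappa|T|.\tag{17}$$

Let $C_T\subset\mathbb F_2^T$ be the intersection of the two projections onto $T$. These projections have no common nonzero parity check. Indeed, its support would be a forest, and its restriction to a leaf block would be a check of weight one. Hence $\dim C_T=F(T)$.

Now let $\bar T\supset T$ be the set of positions in $S$ that are determined by $T$ in the code $C_S$. A check of $C_S$ supported in $\bar T$ is a sum $w_1+w_2$ of checks of the two projections onto $S$, and these agree outside $\bar T$. If their support outside $\bar T$ were nonempty, it would have a leaf block. The check on that block would express a position outside $\bar T$ through positions in $\bar T$, which is impossible.

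So the projection of $C_S$ onto $\bar T$ is $C_{\bar T}$. By (17), the rank of $T$ in $C_S$ is $F(\bar T)\ge\kappa|T|$.

Put $g_i=1-H(\xi_i)$, and choose an information set $A$ of $C_S$ greedily, in decreasing order of $g_i$. Then
$$\sum_{i\in A}g_i=\int_0^1\operatorname{rank}\{i:g_i>t\}\,dt\ge\kappa\sum_{i\in S}g_i .$$
Since $H(\xi)\le\sum_{i\in A}(1-g_i)$ and $|A|=F(S)$, the lemma holds for forests.

In general, remove $\psi(S)$ edges to obtain a forest. This changes each of $F$, $H(\xi)$ and $\kappa\sum_ig_i$ by at most $\psi(S)$. ■

**Proof of Lemma 7**

Delete the edges whose labels have limiting frequency zero. This changes $\psi$ by $o(n)$. Every remaining label occurs at least $an$ times, for some $a>0$. When the interleavers are independent, any $j$ specified pairs of such coordinates are all matched with probability at most $(e/(an))^j$.

Let $\eta'=\eta/2$, and define two functions of the block graph.

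- $X$ is the maximum, over sets of $v\le\gamma n$ blocks, of the number of edges spanned minus $(1+\eta')v$.
- $Y$ is the maximum number of edge-disjoint cycles of length at most $1/\eta'$.

If $|S|\le\gamma n$, the components of $S$ that contain cycles have at most $|S|$ vertices in total. There are at most $Y+\eta'|S|$ such components. Therefore
$$\psi(S)\le X+Y+2\eta'|S|.\tag{18}$$

Write $\mathbb E_0$ for expectation under independent interleavers. Under that law, the probability that some $v\le\gamma n$ blocks span $v+j$ edges is at most
$$\binom{2n}v2^{Zv}\Big(\frac{eZv}{an}\Big)^{v+j}\le C^v(C\gamma)^j,$$
where $C\ge1$ depends only on $Z$ and $a$. Only $j>\eta'v$ can make $X$ positive. For small $\gamma$,
$$\mathbb E_0\,2^{X/\eta'}\le1+n\sum_{j\ge1}\big((2C)^{1/\eta'}C\gamma\big)^j\le1+n .$$

There are at most $(nZ)^l$ possible cycles of length $l$. The probability that $Y\ge j$ is thus at most $C_*^j/j!$, where $C_*=\sum_{l\le1/\eta'}(eZ/a)^l$. Hence $\mathbb E_0\,2^{Y/\eta'}=O(1)$.

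The relative entropy of the given law of $(\pi_1,\pi_2)$ with respect to the independent one is $I(\pi_1;\pi_2)$. By the variational inequality, each of $\mathbb EX$ and $\mathbb EY$ is at most $\eta'I(\pi_1;\pi_2)+O(\log n)$. The result follows from (18). ■
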